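# Deep random forests and nearest neighbors have no efficient differentially-private counterpart

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a forest of completely random decision trees can be published under differential privacy without losing its accuracy. If running time is ignored, polynomially more data always suffices. We prove that in polynomial time it does not, assuming the hardness of learning with errors (LWE). For every constant $c$ we construct distributions on the Boolean cube on which the infinite random forest, trained on $n$ examples, can be evaluated in polynomial time and has error $O(n^{-1/2})$ under both majority voting and threshold averaging. Every polynomial-time private learner with $n^c$ examples has error $\frac12-O(n^{-1/2})$ on one of these distributions, whatever kind of classifier it outputs. Under subexponential LWE, the height of the trees and the number of attributes are only polylogarithmic in $n$. The same separation holds for the nearest-neighbor rule and the Gaussian kernel rule. To our knowledge, these are the first standard learning methods shown to have no efficient private counterpart. In contrast, probabilistic averaging, and forests that vote with an inverse-polynomial margin, have efficient private counterparts at every height.

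## 1 Introduction

Random decision trees seem especially well suited to differential privacy. Their splits are drawn without looking at the data, so only the class counts in the leaves need protection. Bojarski, Choromanska, Choromanski and LeCun [1] analyzed private and non-private forests of such trees side by side. They considered three ways of combining the trees: majority voting, threshold averaging and probabilistic averaging. Their central question was how the cost of privacy depends on the height $h$ and on the number $k$ of trees.

Their private bounds require the sample size $n$ to be much larger than $k2^h$, so that a typical leaf holds enough points to absorb the noise. A non-private forest has no such requirement. It can afford any number of trees, and it can work when most leaves are empty, because the random votes of empty leaves cancel. The experiments in [1], for example, select height $15$ on a dataset of $961$ points. This raises the following question.

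> Suppose a random forest is accurate on some distribution after seeing $n$ examples. Can an efficient private algorithm, given polynomially more examples, publish a classifier that is nearly as accurate?

We show that the answer is negative under LWE. There are distributions on which the infinite forest is almost always right, while no efficient private learner with $n^c$ examples does noticeably better than a coin toss. The learner may output any circuit, and it may use very weak privacy parameters. The obstacle is purely computational: an inefficient private learner succeeds with $n^2$ examples, and a non-private algorithm evaluates the same infinite forest in polynomial time.

The proof starts from the fact that a deep forest follows the nearest neighbors of the test point. We then build distributions on which nearest-neighbor search performs a decryption. Most points encode a ciphertext and are labeled by its plaintext. A small fraction encode decryption keys, and the points nearest to a ciphertext are keys that carry the correct label. The keys are traceable: any efficiently produced classifier that beats chance points to an individual key in its training set. This is incompatible with privacy.

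The difficulty is that decryption must consist of nothing more than comparing Hamming distances. It must also remain secure when the learner holds far more keys and labeled ciphertexts than there are attributes. Our main technical contribution is a tracing scheme with both properties.

The lower bound concerns specially constructed distributions. It applies to forests with infinitely or exponentially many trees, which we evaluate by sampling only those trees whose leaf is not empty. We make no hardness claim for forests of polynomially many unconditioned trees.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 describes a non-private and a private algorithm. Section 5 states the results, and Section 6 concludes. The proofs are in the supplementary material.

## 2 Prior work

Completely random decision trees were proposed by Fan et al. [2] and made private by Jagannathan et al. [3]. Error bounds for the three voting rules were given in [1]. Later algorithms reduce the noise in the leaves [4], or reach larger heights by privately finding the nodes that contain many points [5, 6]. The relation of forests to kernels and nearest neighbors goes back to Breiman [7] and to Lin and Jeon [8].

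Several relaxations of nearest-neighbor classification have efficient private algorithms. Kernel density estimates can be released with small additive error [9]. Near neighbors can be counted if the radius is allowed a constant-factor slack [10]. A bounded number of test points can be classified by aggregating non-private classifiers [11]. None of these publishes a classifier that matches the exact rule on every distribution.

Kasiviswanathan et al. [12] showed that finite classes are privately learnable when time is ignored. They also showed that statistical query algorithms and parity learning have efficient private counterparts. The closest results to ours are those of Bun and Zhandry [13] and of Bun, Cohen and Desai [14]. They construct concept classes that are learnable efficiently, but not efficiently and privately. Their non-private learners run the comparison procedure of an order-revealing or function-revealing encryption scheme, obtained from strong assumptions such as obfuscation. Our statement concerns a family of distributions rather than a concept class. Its assumption is LWE, and its non-private learner is a textbook method fixed in advance.

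The link between traitor tracing and the hardness of privacy is due to Dwork et al. [15]. Ullman and Vadhan [16] proved hardness for simple queries when the output must be synthetic data. Our proof borrows several ideas:

* From Kowalczyk et al. [17, 18] we take the idea of bounding a squared advantage with two challenge ciphertexts.
* From Goyal, Koppula and Waters [19] (see also [20]) we take the architecture: a secret-key revocation layer, called mixed functional encryption, is placed inside attribute-based encryption. Their decryption evaluates a general circuit, so it cannot be used here directly.
* Our outer layer is a variant of the inner-product encryption of Agrawal, Freeman and Vaikuntanathan [21].
* Our revocation layer is new. It is assembled from linear functional encryption [22], randomizing polynomials [23], and a secret change of basis as in [24].
* Squaring an integer inner product to obtain a closest-pair problem is a device from fine-grained complexity [25].

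## 3 Preliminaries

### 3.1 Differential privacy

Examples are pairs $(x,y)\in\{0,1\}^m\times\{-1,+1\}$. A *learner* maps $N$ examples to a possibly randomized circuit $H:\{0,1\}^m\to\{-1,+1\}$. Its *error* on a distribution $P$ is $\mathbb P(H(x)\ne y)$. The probability is over the training sample, an independent test example from $P$, and all coin tosses.

**Definition 3.1** (See [26, 27].) A learner $\mathcal K$ is $(\eta,\delta)$-*differentially-private* if, for all samples $S,S'$ that differ in one example and all sets $E$ of outputs,
$$\mathbb P(\mathcal K(S)\in E)\le e^\eta\,\mathbb P(\mathcal K(S')\in E)+\delta .$$

The pure privacy used in [1] is the case $\delta=0$. Our positive results use two standard mechanisms.

* The *exponential mechanism* [28] chooses among $M$ candidates with scores of sensitivity $1$. It is $(\eta,0)$-private, and its expected score is within $O(\eta^{-1}\log M)$ of the best.
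* The *stable histogram* [27, Section 3] adds Laplace noise of scale $2/\eta$ to every nonzero count, and replaces the results below $1+2\eta^{-1}\ln(2/\delta)$ by zero. It is $(\eta,\delta)$-private.

### 3.2 The model

We use the model of [1] with binary attributes. A random decision tree is a complete binary tree of height $h$ in which each inner node tests an independent, uniformly random attribute. For a leaf, let $\theta$ be the fraction of its training points that have label $+1$. If the leaf is empty, $\theta$ is uniform on $[0,1]$.

The *vote* of a tree at $x$ is computed from the leaf containing $x$. It equals $\operatorname{sign}(2\theta-1)$ under *majority voting*, with any fixed rule for ties, and $2\theta-1$ under *threshold averaging*. In both cases an empty leaf has mean vote zero.

A forest of $k$ independent trees outputs $+1$ exactly when its average vote is positive. For $k=\infty$ the average is the expectation over one random tree. Under *probabilistic averaging*, the forest outputs $+1$ with probability equal to the average of $\theta$.

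The attributes on the path of $x$ are independent and uniform. Hence a point at Hamming distance $\Delta$ from $x$ lies in the leaf of $x$ with probability
$$(1-\Delta/m)^h. \tag{1}$$

We say that a training sample *decides* a test example $(x,y)$ if all training points nearest to $x$ have label $y$, and their distance from $x$ is at most $m/2$.

### 3.3 Learning with errors

Let $\chi$ be the centered Gaussian distribution of variance $\lambda$, rounded to the nearest integer and conditioned to lie in $[-\lambda,\lambda]$. An LWE sample with secret $s\in\mathbb Z_q^\lambda$ is a pair $(u,\langle u,s\rangle+\xi \bmod q)$, where $u$ is uniform in $\mathbb Z_q^\lambda$ and $\xi\sim\chi$.

**Definition 3.2** (See [29].) The *LWE assumption* states the following for every polynomially bounded modulus $q(\lambda)$: circuits of size $\operatorname{poly}(\lambda)$ have advantage $\lambda^{-\omega(1)}$ in distinguishing samples with a common uniform secret from uniform pairs. The *subexponential LWE assumption* states that for every such modulus there is $\epsilon>0$ for which circuits of size $2^{\lambda^\epsilon}$ have advantage at most $2^{-\lambda^\epsilon}$, for all large $\lambda$.

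These parameters lie in the range supported by quantum reductions from worst-case lattice problems with polynomial approximation factors [29, 30].

## 4 Algorithms

Trees with an empty leaf contribute nothing to the mean vote. The infinite forest can therefore be evaluated by sampling trees conditioned on a non-empty leaf. Algorithm 1 does this with the sampling method of Karp, Luby and Madras [31].

> **Algorithm 1: Non-private infinite forest**
>
> **Input:** training points $(x_i,y_i)_{i\le n}$, height $h$, test point $x$, number of votes $r$.
>
> Repeat until $r$ votes have been recorded:
> 1. Choose $i$ with probability proportional to $(1-\operatorname{dist}(x,x_i)/m)^h$. If all weights vanish, stop and output $-1$.
> 2. Draw $h$ independent attributes uniformly from those on which $x$ and $x_i$ agree.
> 3. Let $Z$ be the set of training indices whose points agree with $x$ on all these attributes. With probability $1/|Z|$, record the vote of a leaf containing these points.
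>
> **Output:** $+1$ if the sum of the recorded votes is positive, and $-1$ otherwise.

Algorithm 2 is private. It estimates the masses of the heavy leaves and then simulates trees trained on $n$ points.

> **Algorithm 2: Private forest of any height**
>
> **Input:** $N$ examples and parameters $n,h,k,\eta,\delta$.
>
> **Training:** Draw $k$ sequences of $h$ independent uniform attributes. Each sequence defines a tree that tests one attribute per level. Give each tree its own $N/k$ examples, and publish the stable histogram of their pairs (leaf, label).
>
> **Testing:** For each tree, take the two published frequencies of the leaf of $x$, rescaled if their sum exceeds $1$. Let each of $n$ simulated points fall in this leaf with label $+1$ or $-1$ according to these frequencies. Combine the $k$ simulated leaves by the chosen voting rule.

## 5 Theoretical results

We begin with the construction on which the lower bound rests. It gives distributions that are easy for nearest neighbors and hard for every efficient private learner.

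**Theorem 5.1.** *Assume LWE, and let $c\ge1$ be an integer. For infinitely many $n$ there are a dimension $m\le n^{1/(8c)}$ and a finite family $\mathcal P_n$ of distributions on $\{0,1\}^m\times\{-1,+1\}$ with the following properties.*

*(a) For every $P\in\mathcal P_n$, a sample of size $n$ decides an independent test example with probability at least $1-\frac{3}{2\sqrt n}$.*

*(b) Let $\mathcal K$ be an $(\eta,\delta)$-differentially-private learner that runs in time $\operatorname{poly}(n)$ and uses $N\le n^c$ examples, where $\eta\le c\ln n$ and $\delta\le1/N$. For all sufficiently large such $n$, its error on some $P\in\mathcal P_n$ is at least $\frac12-\frac3{\sqrt n}$.*

*Under subexponential LWE the same holds with $m\le(\log n)^{O(1)}$, where the exponent may depend on $c$.*

The polynomial bounding the running time is arbitrary. In particular, it is not limited by $n^c$.

### 5.1 Non-differentially-private setting

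The next theorem shows that a sufficiently deep forest is correct on decided examples.

**Theorem 5.2.** *Let $n$ be sufficiently large and $h\ge2m\ln n$. Suppose a sample of size $n$ decides $(x,y)$. Then each of the following outputs $y$ with probability at least $1-2/n$:*

1. *the forest of height $h$ with $5^h\le k\le\infty$ trees, under majority voting or threshold averaging;*
2. *Algorithm 1 with any $r\ge1$, under either of these rules;*
3. *the nearest-neighbor rule, with ties broken arbitrarily;*
4. *the Gaussian kernel rule $\operatorname{sign}\sum_i y_i\exp(-\nu\|x-x_i\|_2^2)$, for any $\nu\ge2\ln n$.*

*On every input, Algorithm 1 runs in expected time $\operatorname{poly}(n,m,h,r)$. Its recorded votes are independent votes of a random tree conditioned on the leaf of $x$ being non-empty.*

### 5.2 Differentially-private setting

Our main result follows at once from Theorems 5.1 and 5.2, since $\frac3{2\sqrt n}+\frac2n\le\frac2{\sqrt n}$ for $n\ge16$.

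**Theorem 5.3.** *Assume LWE, and let $c\ge1$ be an integer. For infinitely many $n$ there are $m\le h\le n^{1/c}$ and a family $\mathcal P_n$ of distributions with $m$ binary attributes such that:*

* *each classifier of Theorem 5.2, trained on $n$ examples, has error at most $2/\sqrt n$ on every $P\in\mathcal P_n$;*
* *every polynomial-time $(c\ln n,1/N)$-differentially-private learner with $N\le n^c$ examples has error at least $\frac12-\frac3{\sqrt n}$ on some $P\in\mathcal P_n$, once $n$ is large enough.*

*Under subexponential LWE one can take $m\le h\le(\log n)^{O(1)}$.*

The inequality $m\le h$ is not essential. Repeating every attribute the same number of times does not change the forest, so the height can also be made much smaller than the number of attributes.

The polylogarithmic dimension cannot be replaced by $O(\log n)$ with a constant independent of $c$. In that dimension, a Laplace histogram of $\operatorname{poly}(n)$ examples estimates $P$ to within $o(1/n)$ in total variation. Any rule can then be trained on $n$ synthetic points.

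The last two results are simple applications of standard mechanisms, and they locate the source of the hardness. The first is the argument of [12]. It shows that the obstacle is not statistical.

**Theorem 5.4.** *For every learning rule that uses $n$ examples, there is an $(\eta,0)$-differentially-private learner with $N$ examples whose error, on every distribution, exceeds that of the rule by at most*
$$O\Big(\sqrt{nm/N}+nm/(\eta N)\Big).$$

In particular, with $\eta=1$ and $N=n^2$, an inefficient private learner has error $o(1)$ on all of $\mathcal P_n$.

The second result shows that height alone is not the obstacle either. Let $F(x)$ be the expected vote at $x$ of one random tree trained on $n$ random examples.

**Theorem 5.5.** *Let $\alpha,\gamma,\eta,\delta\in(0,1)$ and $k=\lceil2\gamma^{-2}\ln(2/\alpha)\rceil$. Algorithm 2 is $(\eta,\delta)$-differentially-private and runs in time $\operatorname{poly}(N,m,h)$. For some $N=\operatorname{poly}(n,k,1/\alpha,1/\eta,\log(1/\delta))$, the following hold at every height and for every distribution.*

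* *Under majority voting or threshold averaging, its error is at most $\mathbb P(yF(x)<\gamma)+\alpha$.*
* *Under probabilistic averaging, its error is within $\alpha$ of that of the non-private forest trained on $n$ examples, with any number of trees.*

This settles the question of the introduction for the infinite forest under all three rules of [1]. Probabilistic averaging always has an efficient private counterpart. Majority voting and threshold averaging do not, because they can exploit a very small margin in the vote.

## 6 Conclusions

Choosing the splits independently of the data does not always make a forest easy to privatize. A deep forest can draw its accuracy from individual training points in a way that, under LWE, no efficient private algorithm can imitate with polynomially more data. The same is true of nearest-neighbor and Gaussian kernel classification. Efficient private versions of these methods must therefore rely on a further assumption or relaxation, such as a voting margin or slack in the distances. It remains open whether an equally strong separation holds for forests of polynomially many unconditioned trees.

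---

# Supplementary Material

## 7 Proof of Theorem 5.1

### 7.1 Preliminaries

Let $\lambda\to\infty$, and let $C$ be an absolute integer constant, fixed in Section 7.5. Put
$$b=32Cc,\qquad B=\lambda^b,\qquad n=\lambda^{8CL},\qquad J=B^L-1=n^{4c}-1 .$$

The construction uses two polynomially bounded moduli, $q$ and $Q$, which depend only on $\lambda$ and $c$. Under LWE we take $L=cb$. Under subexponential LWE we take $L=\lfloor\lambda^{\epsilon/2}\rfloor$, where $\epsilon\le1$ is valid for both moduli. In both cases $cb\le L\le\lambda$ for large $\lambda$. The exponents in $\lambda^{O(1)}$ and $B^{O(1)}$ below are absolute constants that do not depend on $C$.

*Efficient* means computable by a randomized circuit of size $\operatorname{poly}(n)$, and *negligible* means $n^{-\omega(1)}$. We write $\approx$ between distributions that efficient circuits distinguish only with negligible advantage. For both choices of $L$:

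* $2^{-\Omega(\lambda)}$ is negligible;
* $B$ and $J$ are at most polynomial in $n$;
* any $\operatorname{poly}(n)$ LWE samples modulo $q$ or $Q$ are $\approx$ uniform.

One proof therefore covers both assumptions.

### 7.2 A randomized comparison

Let $i,j\in\{0,\dots,J\}$ have base-$B$ digits $i_1,\dots,i_L$ and $j_1,\dots,j_L$, least significant first. Put $g_l=\mathbf 1[i_l>j_l]$ and $e_l=\mathbf 1[i_l=j_l]$. All arithmetic in this subsection is in $\mathbb F_2$.

A *seed* is a vector
$$\psi=(\rho_1,\dots,\rho_L,\ \kappa_1,\dots,\kappa_L,\ \mu_1,\dots,\mu_{L-1},\ \beta)\in\mathbb F_2^{3L}.$$
Set $\rho_0=\mu_0=0$ and $\mu_L=1+\beta\rho_L$. Define $z=z(i,j,\psi)\in\mathbb F_2^{2L}$ by
$$z_{l,1}=g_l+e_l\rho_{l-1}+\rho_l,\qquad z_{l,2}=\kappa_lz_{l,1}+\mu_{l-1}+\mu_l\qquad(1\le l\le L).$$

**Lemma 7.1.** *Let $\psi$ be uniform. If $i>j$, then $z$ is uniform. If $i\le j$, then $z$ is nonzero for every seed, and its distribution is the same for all such pairs $(i,j)$.*

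*Proof.* The map $(\rho_l)_l\mapsto(z_{l,1})_l$ is a triangular bijection, so $(z_{l,1})_l$ is uniform. Given $\rho,\kappa,\beta$, the bits $\mu_1,\dots,\mu_{L-1}$ make $(z_{l,2})_l$ uniform subject to
$$\sum_l z_{l,2}=\sum_l\kappa_lz_{l,1}+1+\beta\rho_L .$$
If some $z_{l,1}$ is nonzero, this sum is uniform because of $\kappa_l$.

Otherwise $\rho_l=g_l+e_l\rho_{l-1}$ for all $l$. This is the recursion for comparing two numbers digit by digit, so $\rho_L=\mathbf 1[i>j]$. The sum is then the uniform bit $1+\beta$ if $i>j$, and equals $1$ if $i\le j$. ∎

We will use seeds $\psi=Rv$, with $R\in\mathbb F_2^{3L\times\lambda}$ and $v\in\mathbb F_2^\lambda$. Let $d=3(\lambda+1)^2$ and
$$w(g,e,v)=(1,g,e)\otimes(1,v)\otimes(1,v)\in\mathbb F_2^d .$$
Each $z_{l,a}$ is affine in $(g_l,e_l)$ and has degree at most two in $\psi$. So there are vectors $\zeta_{l,a}(R)\in\mathbb F_2^d$, efficiently computable from $R$, such that
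$$z_{l,a}(i,j,Rv)=\langle\zeta_{l,a}(R),\,w(g_l,e_l,v)\rangle . \tag{2}$$

### 7.3 Tokens and tags

We now build the revocation layer. A token belongs to an identity $i\in\{1,\dots,J\}$. A tag of type $j\in\{0,\dots,J\}$ revokes all identities $i\le j$.

Let $\Omega$ be the set of vectors in $\{0,\pm1\}^{d+1}$ with at most three nonzero coordinates. Let $q=\lambda^{O(1)}$ be the least power of two exceeding $12\lambda|\Omega|$. A *slot* is a pair $\sigma=(l,\nu)$ of a position $l\le L$ and a digit $\nu\in\{0,\dots,B-1\}$.

**Secret.** For every slot, draw independent uniform matrices $M_\sigma\in GL_d(\mathbb F_2)$ and $K_\sigma\in\mathbb Z_q^{\lambda\times(d+1)}$.

**Token of identity $i$.** Draw a uniform $R$. For each $l\le L$ and $a\in\{1,2\}$, let $\sigma=(l,i_l)$. Draw afresh a uniform $u\in\mathbb Z_q^\lambda$, a uniform offset $o\in\{0,\dots,q/2-1\}$, and independent $\xi_\omega\sim\chi$ for $\omega\in\Omega$. Put
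$$f=K_\sigma^{\top}u+\sum_{\omega\in\Omega}\xi_\omega\,\omega+\Big(o,\ \frac q2\,M_\sigma^{-\top}\zeta_{l,a}(R)\Big)\in\mathbb Z_q^{d+1}.$$
The token consists of $i$ and the $2L$ pairs $(u,f)$.

**Tag of type $j$.** Draw a uniform $v$. For every slot $\sigma=(l,\nu)$, the tag contains
$$t_\sigma=\big(1,\ M_\sigma\, w(\mathbf 1[\nu>j_l],\mathbf 1[\nu=j_l],v)\big)\in\{0,1\}^{d+1},\qquad \tilde t_\sigma=K_\sigma t_\sigma\in\mathbb Z_q^\lambda .$$

**Blank tag.** Independently for every slot, $t_\sigma$ is a $1$ followed by a uniform nonzero binary vector, and $\tilde t_\sigma$ is uniform. Blank tags can be generated without the secret.

A token and a tag determine $2L$ *readings*
$$V_{l,a}=\langle f,t_\sigma\rangle-\langle u,\tilde t_\sigma\rangle,\qquad\sigma=(l,i_l),$$
where $(u,f)$ is the pair with index $(l,a)$. Readings are computed over the integers, using representatives in $\{0,\dots,q-1\}$. Thus $|V_{l,a}|\le V_{\max}:=(d+1+\lambda)q^2$. The token *passes* the tag if every reading is congruent to $q/4$ modulo $q$.

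For a tag of type $j$, equation (2) gives
$$V_{l,a}\equiv\sum_\omega\xi_\omega\langle\omega,t_\sigma\rangle+o+\frac q2\,z_{l,a}(i,j,Rv)\pmod q . \tag{3}$$

**Lemma 7.2.** *The following hold for every secret.*

*(a) A token of identity $i\le j$ never passes a tag of type $j$.*

*(b) Except with negligible probability, a blank tag is such that a fresh token of any identity passes it with probability $q^{-2L}$.*

*Proof.* (a) The first sum in (3) has absolute value at most $3\lambda|\Omega|<q/4$. If $V_{l,a}\equiv q/4$, the integer $o+\frac q2z_{l,a}\in[0,q)$ must therefore lie in $(0,q/2)$, which forces $z_{l,a}=0$. Passing would give $z=0$, contrary to Lemma 7.1.

(b) With probability at least $1-LB2^{-\lambda}$, every vector $K_\sigma t_\sigma-\tilde t_\sigma$ has an odd coordinate, which is a unit modulo $q$. A reading is congruent to $\langle u,K_\sigma t_\sigma-\tilde t_\sigma\rangle$ plus terms independent of the vectors $u$. The $2L$ readings are then independent and uniform modulo $q$. ∎

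**Lemma 7.3.** *Fix a list of $\operatorname{poly}(n)$ identities, with repetitions allowed. Draw a secret, and let $\mathcal T$ consist of independent tokens for the listed identities.*

*(a) $(\mathcal T,\text{ tag of type }0)\approx(\mathcal T,\text{ blank tag})$.*

*(b) Suppose $j\ge1$ is not on the list. Consider $\mathcal T$ together with two independently generated tags of types $j',j''\in\{j-1,j\}$. The four resulting distributions are pairwise indistinguishable.*

*Proof.* Both parts begin with the same hybrid. Condition on the matrices $M_\sigma$ and on the vectors $v$ of the one or two typed tags. This fixes their vectors $t_\sigma$. Let $\Omega_\sigma$ consist of those $\omega\in\Omega$ that are orthogonal over the integers to the one or two such vectors in slot $\sigma$. Let $\Lambda_\sigma$ be the $\mathbb Z_q$-span of $\Omega_\sigma$.

Replace $K_\sigma$ by $K_\sigma+\sum_{\omega\in\Omega_\sigma}s_{\sigma,\omega}\,\omega^\top$, with independent uniform $s_{\sigma,\omega}\in\mathbb Z_q^\lambda$. This changes neither the distribution of $K_\sigma$ nor the tags. The vectors $s_{\sigma,\omega}$ now enter only through the terms
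$$\sum_{\omega\in\Omega_\sigma}\big(\langle u,s_{\sigma,\omega}\rangle+\xi_\omega\big)\,\omega$$
in the vectors $f$. The coefficients are LWE samples. We replace them by independent uniform values, one secret $s_{\sigma,\omega}$ at a time. There are at most $LB|\Omega|$ steps, so the resulting hybrid is indistinguishable from the original. In the hybrid, every $f$ is shifted by an independent uniform element of its $\Lambda_\sigma$.

(a) With one tag, $\Omega_\sigma$ contains the unit vectors outside the support of $t_\sigma$, and the differences of unit vectors inside it. Hence $\Lambda_\sigma=\{f:\langle f,t_\sigma\rangle\equiv0\}$, and in the hybrid $f$ is uniform given $\langle f,t_\sigma\rangle$.

Except with probability $2^{-\lambda}$ we have $v\ne0$, and then $Rv$ is uniform. Every identity exceeds $0$, so $z$ is uniform by Lemma 7.1. The values $o+\frac q2z_{l,a}$ are therefore independent and uniform in $\mathbb Z_q$. They are also independent of the secret, the tag, the noise and the vectors $u$. By (3), all pairs $(u,f)$ are then uniform and independent of each other and of the tag.

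The tag itself is distributed as a blank tag. Indeed, $w\ne0$ makes $M_\sigma w$ a uniform nonzero vector, and the leading $1$ of $t_\sigma$ makes $K_\sigma t_\sigma$ uniform. Writing $\mathcal U$ for tokens with uniform pairs, we have shown
$$(\mathcal T,\text{ type }0)\approx(\mathcal U,\text{ blank}).$$
Discarding the tag and appending a fresh blank tag gives $(\mathcal T,\text{ blank})\approx(\mathcal U,\text{ blank})$. Together these prove (a).

(b) Let $t',t''$ be the two vectors in slot $\sigma$. We claim that $\Omega_\sigma$, reduced modulo $2$, spans all $\Delta\in\mathbb F_2^{d+1}$ that are orthogonal to both modulo $2$.

Classify the coordinates by their pattern in $(t',t'')$. The set $\Omega_\sigma$ contains the unit vectors of pattern $00$, and the differences of unit vectors of equal pattern. Using these, reduce $\Delta$ to a vector with at most one nonzero coordinate of each pattern $10,01,11$, and no others. Orthogonality forces either none or all three to be present. In the second case, the vector with signs $+,+,-$ on these three coordinates belongs to $\Omega_\sigma$. This proves the claim.

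It follows that $\frac q2\Delta\in\Lambda_\sigma$ for all such $\Delta$. So in the hybrid we may replace $M_\sigma^{-\top}\zeta_{l,a}(R)$ by any binary vector having the same inner products with the last $d$ coordinates of $t'$ and $t''$. By (2), these inner products are the bits with index $(l,a)$ of
$$z'=z(i,j',Rv')\qquad\text{and}\qquad z''=z(i,j'',Rv''),$$
where $v',v''$ are the vectors drawn for the two tags. Hence the whole hybrid can be sampled from the pairs $(t'_\sigma,t''_\sigma)$ and the strings $(z',z'')$ of the tokens, by a procedure that does not use $j'$ or $j''$.

Except with probability $3\cdot2^{-\lambda}$, the vectors $v',v''$ are distinct and nonzero. Condition on such values. In each slot the two vectors $w$ are then distinct and nonzero, so $M_\sigma$ maps them to a uniform linearly independent pair, independently across slots.

For each token, $Rv'$ and $Rv''$ are independent uniform seeds, independent of all $M_\sigma$. By Lemma 7.1, the distribution of $(z',z'')$ depends only on $\mathbf 1[i>j']$ and $\mathbf 1[i>j'']$. Both equal $\mathbf 1[i>j]$, because $i\ne j$. Under this conditioning the four hybrids are therefore identical. ∎

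### 7.4 Encryption with linear decryption

The outer layer follows [21]. We include the proof because we need exact correctness and exponentially small statistical errors.

For a prime $Q$, let $\bar\lambda=\lambda\lceil\log_2Q\rceil$ and $G=I_\lambda\otimes(1,2,4,\dots)\in\mathbb Z^{\lambda\times\bar\lambda}$. An *$M$-trapdoor* for $F\in\mathbb Z_Q^{\lambda\times5\bar\lambda}$ is an integer matrix $T$, with entries bounded by $M$ in absolute value, such that $FT\equiv\tau G$ for some scalar $\tau\not\equiv0$.

**Fact 7.4** (See [32, 33, 34].) *There is a polynomial-time randomized algorithm that, given $F$, $u$, $M$ and an $M$-trapdoor, always returns an integer vector $r$ with $Fr\equiv u$ and $\|r\|_\infty\le M\bar\lambda^{O(1)}$. Its output distributions for any two $M$-trapdoors of $F$ are at statistical distance $2^{-\Omega(\lambda)}$.*

To obtain this form, write $G^{-1}$ for binary expansion. The lattice $\{r:Fr\equiv0\}$ is generated by the columns of $I-TG^{-1}(\tau^{-1}F)$, together with $T$ times the standard short basis for $G$ from [33]. This yields a basis of Gram–Schmidt norm $M\bar\lambda^{O(1)}$. The sampler of [34, Lemma 2.3] then draws from a discrete Gaussian on $\{r:Fr\equiv u\}$ whose width depends only on $M$ and $\bar\lambda$. An overlong sample is exponentially unlikely, and is replaced by $TG^{-1}(\tau^{-1}u)$.

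We also use the leftover hash lemma [35] in the following form. Let $A$ be a uniform matrix over $\mathbb Z_Q$ with $\lambda$ rows and at least $3\bar\lambda$ columns, and let $r$ be a uniform binary vector. Then $Ar$ is $2^{-\Omega(\lambda)}$-close to uniform given $A$. This remains true given one further element of $\mathbb Z_Q$ computed from $r$ independently of $A$.

**Lemma 7.5.** *Let $\ell,X\le B^{O(1)}$. There are a prime $Q$ with $X<Q\le B^{O(1)}$, a dimension $D\le B^{O(1)}$, a map $\operatorname{dec}:\mathbb Z_Q\to\{\pm1\}$, and efficient algorithms of the following form. A setup produces a public key and a master key. The master key gives vectors $\operatorname{Key}(\mathbf p)\in\mathbb Z_Q^D$ for integer $\mathbf p\in[-X,X]^\ell$. The public key gives vectors $\operatorname{Enc}(\mathbf a,y)\in\mathbb Z_Q^D$ for $\mathbf a\in\mathbb Z^\ell$ and $y=\pm1$. They satisfy:*

*(a) If $\langle\mathbf p,\mathbf a\rangle=0$, then always $\operatorname{dec}\langle\operatorname{Key}(\mathbf p),\operatorname{Enc}(\mathbf a,y)\rangle=y$.*

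*(b) Fix, before the setup, a vector $\mathbf a$ and $\operatorname{poly}(n)$ vectors $\mathbf p$, each with $\langle\mathbf p,\mathbf a\rangle\not\equiv0\pmod Q$. Given the public key and keys for these vectors, $\operatorname{Enc}(\mathbf a,+1)\approx\operatorname{Enc}(\mathbf a,-1)$.*

*Proof.* The setup draws uniform $\bar A\in\mathbb Z_Q^{\lambda\times3\bar\lambda}$ and $T_0\in\{0,1\}^{3\bar\lambda\times\bar\lambda}$, and puts $A=[\bar A\mid G-\bar AT_0]$. The public key consists of $A$, uniform matrices $A_1,\dots,A_\ell\in\mathbb Z_Q^{\lambda\times\bar\lambda}$, and a uniform $u\in\mathbb Z_Q^\lambda$. The master key is $T_0$.

To make a key for $\mathbf p$, apply Fact 7.4 to $F_{\mathbf p}=[A\mid\sum_tp_tA_t]$, with $M=\ell X$ and the trapdoor $[T_0;I;0]$. This gives a short $r$ with $F_{\mathbf p}r\equiv u$.

To encrypt, draw a uniform $s\in\mathbb Z_Q^\lambda$, noise $\xi\sim\chi^{4\bar\lambda}$ and $\xi_*\sim\chi$, and uniform $R_t\in\{0,1\}^{4\bar\lambda\times\bar\lambda}$. Output
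$$E_0=s^\top A+\xi^\top,\qquad E_t=s^\top(A_t+a_tG)+\xi^\top R_t\quad(1\le t\le\ell),$$
$$E_*=s^\top u+\xi_*+\mathbf 1[y=+1]\lfloor Q/2\rfloor .$$
Let $\operatorname{Key}(\mathbf p)$ be the coefficient vector of the linear form $E_*-[E_0\mid\sum_tp_tE_t]\,r$.

(a) If $\langle\mathbf p,\mathbf a\rangle=0$, the terms containing $s$ cancel. What remains is $\mathbf 1[y=+1]\lfloor Q/2\rfloor$ plus an error of size at most $(\ell X\bar\lambda)^{O(1)}$. Choose a prime $Q=B^{O(1)}$ larger than both $X$ and eight times this bound. Let $\operatorname{dec}$ return $-1$ exactly on the residues within $Q/4$ of zero.

(b) We make three changes, each of negligible statistical effect.

First, set $A_t=AR_t-a_tG$, using the matrices $R_t$ of the challenge ciphertext. By the leftover hash lemma, $A$ is close to uniform, and so $AR_t$ is close to uniform given $A$, $\xi$ and $\xi^\top R_t$. This also holds jointly with $T_0$, which is independent of $\xi$ and the $R_t$.

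Second, generate the keys with the trapdoors $[-\sum_tp_tR_t;\,I]$. These are $M$-trapdoors with $\tau=-\langle\mathbf p,\mathbf a\rangle\not\equiv0$, so Fact 7.4 applies.

Third, replace $A$ by a uniform matrix, since $T_0$ is no longer used.

Now $E_t=E_0R_t$. So $s$ and the noise enter only through the LWE samples $s^\top A+\xi^\top$ and $s^\top u+\xi_*$. Replacing these by uniform values removes all dependence on $y$. ∎

### 7.5 The distributions

View a tag as an integer vector $\mathbf t$, and let $\mathbf a(\mathbf t)=(1,\mathbf t)\otimes(1,\mathbf t)$. The readings of a fixed token are linear in $\mathbf t$. So, for any integers $\hat V_{l,a}\in[-V_{\max},V_{\max}]$, we can write
$$\Phi_1:=\sum_{l,a}(V_{l,a}-\hat V_{l,a})^2=\langle\mathbf p,\mathbf a(\mathbf t)\rangle ,$$
where $\mathbf p$ depends only on the token and the numbers $\hat V_{l,a}$.

Both $\Phi_1$ and the entries of $\mathbf p$ are bounded in absolute value by $X=8\lambda V_{\max}^2$. After padding with zeros, the vectors have length $\ell=(1+\lambda B(d+1+\lambda))^2$. We apply Lemma 7.5 with these $\ell$ and $X$. Let $\Theta$ consist of the secret of Section 7.3 and the output of the setup. Given $\Theta$, we define two kinds of examples.

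**Key example.** Draw a uniform identity in $\{1,\dots,J\}$ and a token for it. Draw independent guesses $\hat V_{l,a}$, uniform among the integers in $[-V_{\max},V_{\max}]$ that are congruent to $q/4$ modulo $q$. Compute $\mathbf k=\operatorname{Key}(\mathbf p)$, and draw a last guess $\hat V_*$ uniformly from $\{0,\dots,DQ^2\}$. The label is $\operatorname{dec}(\hat V_*\bmod Q)$.

**Message example, blank or of type $j$.** Draw a uniform label $y$, a tag $\mathbf t$ of the given kind, and $\mathbf e=\operatorname{Enc}(\mathbf a(\mathbf t),y)$.

For one example of each kind, put
$$\Phi=\Phi_1+\big(\langle\mathbf k,\mathbf e\rangle-\hat V_*\big)^2 ,$$
where the inner product is taken over the integers, with representatives in $\{0,\dots,Q-1\}$. This is a nonnegative integer. We say that the two examples *match* if $\Phi=0$. By Lemma 7.5(a), matching examples have the same label.

It remains to place the examples in the cube. We have $\Phi=\langle\mathbf p',\mathbf a'\rangle$, where $\mathbf a'=(1,\mathbf t,\mathbf e)^{\otimes2}$ and $\mathbf p'$ depends only on the key example. These integer vectors have length $D'\le B^{O(1)}$ and entries bounded by some $W\le B^{O(1)}$.

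For an integer $|a|\le W$, let $\operatorname{un}(a)\in\{\pm1\}^{2W}$ have its first $W+a$ entries equal to $+1$ and the others equal to $-1$. Its entries sum to $2a$. Encode each coordinate $p$ of $\mathbf p'$ by $\operatorname{un}(p)\otimes\mathbf 1_{2W}$, and each coordinate $a$ of $\mathbf a'$ by $-\mathbf 1_{2W}\otimes\operatorname{un}(a)$. The two resulting sign vectors have length $m_0=4W^2D'$ and inner product $-4\Phi$. Read as binary strings, they are at Hamming distance
$$m_0/2+2\Phi . \tag{4}$$

Finally, append $16m_0$ padding bits. They are all zero in a key example, and independent Bernoulli$(1/4)$ in a message example. The dimension is $m=17m_0$.

Let $\pi=n^{-1/2}$. The distribution $P_\Theta$ produces a key example with probability $\pi$, and a blank message example otherwise. The family $\mathcal P_n$ consists of all $P_\Theta$.

Choose the absolute constant $C$ so that
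$$m\le B^C,\qquad DQ^2+1\le B^C,\qquad q^2(2V_{\max}+1)^2\le\lambda^C .$$
Since $L\ge cb$, we get $m\le\lambda^{Cb}\le n^{1/(8c)}$. In the subexponential case $\log n\ge\lfloor\lambda^{\epsilon/2}\rfloor$, so $m\le(\log n)^{O(1)}$.

### 7.6 The sample decides the test example

*Proof of Theorem 5.1(a).* Fix $\Theta$. With probability $1-\pi$ the test example is a blank message example. We show that it is then decided except with negligible probability.

Its tag has the property in Lemma 7.2(b), except with negligible probability. A fresh key example matches it whenever the token passes and all guesses are correct. This has probability at least
$$q^{-2L}(2V_{\max}+1)^{-2L}(DQ^2+1)^{-1}\ge\lambda^{-CL}B^{-C}\ge\lambda^{-2CL}=n^{-1/4}.$$
So the sample contains a matching key example, except with probability at most $(1-n^{-3/4})^n\le\exp(-n^{1/4})$.

Let $U$ be the number of ones in the padding of the test point. By (4), matching key examples are at distance $m_0/2+U$, and all other key examples are farther. By Hoeffding's inequality, $U\le8m_0$ except with probability $e^{-2m_0}$. In that case $m_0/2+U\le m/2$.

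Now take a message example in the sample. The distance between the two paddings, minus $U$, is a sum of $16m_0$ independent variables in $\{-1,0,1\}$. Each has mean $\frac14(\frac34-\frac14)=\frac18$. The sum therefore exceeds $m_0$, except with probability $e^{-m_0/32}$. Since $m_0\ge\lambda$, a union bound shows that, except with negligible probability, all message examples are at distance greater than $m_0+U$.

The nearest training points are thus exactly the matching key examples, and they carry the correct label. ∎

### 7.7 Efficient private learners fail

*Proof of Theorem 5.1(b).* Draw $\Theta$ at random, draw $S\sim P_\Theta^N$, and let $H=\mathcal K(S)$. For any circuit $H$, define
$$\operatorname{cor}_j(H)=\mathbb E\,[\,yH(x)\mid H,\Theta\,],$$
where $(x,y)$ is a fresh message example of type $j$. Define $\operatorname{cor}_{\rm blank}(H)$ in the same way. We will show that $\mathbb E\operatorname{cor}_{\rm blank}(H)\le5\pi$.

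**Step 1: $\mathbb E\operatorname{cor}_{\rm blank}(H)-\mathbb E\operatorname{cor}_0(H)$ is negligible.**

Choose first which positions of $S$ hold key examples, and their identities. Suppose a distinguisher receives tokens for these identities and one challenge tag. It can run the setup of Lemma 7.5 itself, and it can generate blank tags. It can therefore complete $S$, run $\mathcal K$, build a message example $(x,y)$ from the challenge tag, and output $yH(x)$. The claim follows from Lemma 7.3(a).

**Step 2: $\mathbb E\operatorname{cor}_J(H)$ is negligible.**

Choose first the secret of Section 7.3, the tokens and guesses of the key examples, and a tag $\mathbf t$ of type $J$. By Lemma 7.2(a), no token passes this tag. In every key example some reading thus differs from its guess, so
$$0<\langle\mathbf p,\mathbf a(\mathbf t)\rangle\le X<Q .$$
The sample can be completed from the public key and the keys for these vectors $\mathbf p$. By Lemma 7.5(b), $\mathbb E[H(x)\mid y=+1]$ and $\mathbb E[H(x)\mid y=-1]$ differ negligibly, which proves the claim.

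**Step 3: the correlation changes noticeably only at identities in the sample.**

Call $j\in\{1,\dots,J\}$ *accused* by a circuit $H$ if
$$|\operatorname{cor}_{j-1}(H)-\operatorname{cor}_j(H)|>J^{-2}.$$
Let $S^{(0)}=S$. For $1\le t\le N$, let $S^{(t)}$ be $S$ with its $t$-th example replaced by the fixed example $(0^m,+1)$. Let $H^{(t)}=\mathcal K(S^{(t)})$, and let $I^{(t)}$ be the set of identities of the key examples remaining in $S^{(t)}$.

For $j',j''\in\{j-1,j\}$, let $(x',y')$ and $(x'',y'')$ be independent fresh message examples of these types. Evaluating the circuit with independent coins, we have
$$\mathbb E\big[\operatorname{cor}_{j'}(H^{(t)})\operatorname{cor}_{j''}(H^{(t)})\,\mathbf 1[j\notin I^{(t)}]\big]
=\mathbb E\big[y'H^{(t)}(x')\,y''H^{(t)}(x'')\,\mathbf 1[j\notin I^{(t)}]\big].$$
As in Step 1, the quantity on the right can be sampled efficiently from the tokens and two tags. By Lemma 7.3(b), its four expectations differ negligibly. Expanding the square gives
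$$\mathbb E\Big[\big(\operatorname{cor}_{j-1}(H^{(t)})-\operatorname{cor}_j(H^{(t)})\big)^2\,\mathbf 1[j\notin I^{(t)}]\Big]\le\varepsilon_n$$
for a negligible $\varepsilon_n$. The bound is uniform in $j$ and $t$, since a distinguishing circuit may have the worst pair built in.

By Markov's inequality, the expected number of identities outside $I^{(t)}$ that are accused by $H^{(t)}$ is at most $J^5\varepsilon_n$. This is negligible. In particular, $H^{(t)}$ accuses at most $N+1$ identities in expectation.

**Step 4: a private learner rarely accuses anyone.**

Condition on the $t$-th example being a key example, and call its identity $i$. For fixed $\Theta$ and $S$, the circuits that accuse $i$ form a fixed set of outputs. Applying differential privacy to this set and averaging gives
$$\mathbb P(H\text{ accuses }i)\le e^\eta\,\mathbb P(H^{(t)}\text{ accuses }i)+\delta\le e^\eta\,\frac{N+1}{J}+\delta .$$
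The last inequality holds because $i$ is uniform and independent of $(\Theta,H^{(t)})$.

Multiply by $\pi$, sum over $t$, and add the bound of Step 3 for identities outside the sample. For large $n$,
$$\mathbb P(H\text{ accuses some identity})\le\pi\Big(\frac{e^\eta N(N+1)}{J}+N\delta\Big)+J^5\varepsilon_n\le2\pi .$$
Here we used $e^\eta\le n^c$, $N\le n^c$, $J=n^{4c}-1$ and $N\delta\le1$.

**Conclusion.** If nobody is accused, then $|\operatorname{cor}_0(H)-\operatorname{cor}_J(H)|\le1/J$. In any case this difference is at most $2$. Its expectation is therefore at most $1/J+4\pi$. With Steps 1 and 2, this gives $\mathbb E\operatorname{cor}_{\rm blank}(H)\le5\pi$ for large $n$.

Counting only the mistakes on message examples, the error of $\mathcal K$, averaged over $\Theta$, is at least
$$(1-\pi)\,\frac{1-5\pi}{2}\ge\frac12-3\pi .$$
Hence the error is at least this large on some $P_\Theta$. ∎

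## 8 Proofs of the remaining theorems

### 8.1 Non-differentially-private setting

*Proof of Theorem 5.2.* We first analyze Algorithm 1. Let $\Sigma$ be the sum of the weights in its first step. In one round, a given index $i$ and a given sequence of $h$ attributes on which $x$ and $x_i$ agree are drawn with probability $m^{-h}/\Sigma$. A sequence with a non-empty leaf $Z$ can arise from $|Z|$ indices, and is kept with probability $1/|Z|$. All such sequences are thus recorded with equal probability, as claimed. Each round records a vote with probability at least $1/n$, which gives the running time.

Now suppose the sample decides $(x,y)$. Let $\Delta\le m/2$ be the distance to the nearest training point, and put $p=(1-\Delta/m)^h\ge2^{-h}$. By (1), the leaf of $x$ is non-empty with probability at least $p$. Every training point with label $-y$ is at distance at least $\Delta+1$. So the leaf contains such a point with probability at most
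$$np\Big(1-\frac1{m-\Delta}\Big)^h\le np\,e^{-h/m}\le\frac pn . \tag{5}$$

A non-empty leaf without such a point votes exactly $y$, and an empty leaf has mean vote zero. Therefore $y$ times the mean vote is at least $p-2p/n\ge p/2$. This proves item 1 for $k=\infty$. For finite $k\ge5^h$, Hoeffding's inequality bounds the probability of a mistake by
$$\exp(-kp^2/8)\le\exp\big(-(5/4)^h/8\big)\le1/n$$
when $n$ is large.

By (5), a recorded vote of Algorithm 1 differs from $y$ with probability at most $1/n$. A mistake requires at least half of the recorded votes to differ from $y$. Markov's inequality gives item 2.

Item 3 is immediate from the definition of a decided example. For item 4, squared Euclidean distance equals Hamming distance on the cube. The total weight of the points with label $-y$ is then at most $ne^{-\nu}\le1/n$ times the weight of one nearest point. ∎

### 8.2 Differentially-private setting

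*Proof of Theorem 5.4.* There are $2^{n(m+1)}$ possible training sets of size $n$, and the rule turns each into a possibly randomized classifier. Score each classifier by minus its expected number of mistakes on the $N$ private examples. This score has sensitivity $1$. Select a classifier by the exponential mechanism.

The expected loss in empirical error is $O(nm/(\eta N))$. By Hoeffding's inequality and a union bound, the expected largest gap between empirical and true errors is $O(\sqrt{nm/N})$. Finally, the best candidate is at least as accurate as the rule trained on a random sample. ∎

*Proof of Theorem 5.5.* Each example enters one stable histogram, so the algorithm is $(\eta,\delta)$-private. Only non-empty leaves are stored, which gives the running time.

For one tree, compare the published frequencies of the pairs (leaf, label) with their probabilities under $P$. The expected largest difference is
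$$\Gamma=O\Big(\sqrt{k/N}+\frac{k\log(N/\delta)}{\eta N}\Big).$$
The first term bounds the expected Euclidean sampling error. The second accounts for the noise and the threshold.

Fix $x$. Call a simulation *ideal* if it uses the true probabilities in place of the published ones. The actual and ideal simulations can be coupled so that all $kn$ simulated points agree, except with probability $O(kn\Gamma)$. This is at most $\alpha/2$ for a suitable polynomial $N$.

Testing one attribute per level does not change the distribution of the leaf of $x$. The ideal votes are therefore independent, with mean $F(x)$. If $yF(x)\ge\gamma$, Hoeffding's inequality shows that they produce a mistake with probability at most $e^{-k\gamma^2/2}\le\alpha/2$. This proves the first claim.

Under probabilistic averaging, the ideal simulation outputs $+1$ with probability equal to the expected value of $\theta$ at $x$. The same is true of a non-private forest with any number of trees, averaged over its training sample. This proves the second claim. ∎
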